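# Minimax Rates for Long-Run Variance Estimation in Segmented Locally Stationary Models with Rough Time Variation or Many Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini (2021) proposed a double kernel estimator of the long-run variance of a segmented locally stationary process and established an error of order $T^{-8/25}$. We determine the smallest order that any estimator can guarantee. We consider scalar mean-zero processes with $m$ regimes whose transfer function has Hölder index $\alpha\le1$ in time and $\beta$ in frequency, under a fourth-moment condition on the innovations. For fixed $m$, uniformly consistent estimation is possible if and only if $\max\{\alpha,\beta\}>1/2$, and we obtain the exact minimax rate throughout that region. Besides the stationary rate $T^{-\beta/(2\beta+1)}$ there are three slower phases. When $\alpha=\beta$, the stationary rate is attainable if and only if the common index is at least $(1+\sqrt{17})/8$. When $\alpha,\beta>1/2$ and $m$ may grow with $T$, the breaks add a term of exact order $m^{1/(4\beta)}T^{-1/2}$. For $\alpha=1$ and $\beta=2$, the rate $T^{-2/5}$ therefore survives up to order $T^{4/5}$ breaks and no further, and it is $T^{-3/8}$ with a break at every date. All these rates are attained by a single-kernel estimator with a bandwidth depending on $(\alpha,\beta,m)$.

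## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) inference rests on an estimate of the long-run variance (LRV),
$$J_T\triangleq \mathrm{Var}\Big(T^{-1/2}\sum_{t=1}^TV_t\Big).$$
Casini (2021) studied this problem for segmented locally stationary (SLS) processes. These are described by a transfer function $A(u,\omega)$ that varies continuously with rescaled time $u$ except at finitely many breaks. He defined their evolutionary spectrum and showed that it is identified when $A$ has Hölder index $\vartheta>1/2$ in both arguments. Under stronger conditions, he derived an error of order $T^{-8/25}$ for a double kernel heteroskedasticity and autocorrelation consistent (DK-HAC) estimator, which smooths over time as well as over lags. This is larger than the familiar order $T^{-2/5}$, and it raises the question of how much accuracy nonstationarity must cost.

We answer this question for a scalar mean-zero process. Let $\alpha$ and $\beta$ be the smoothness indices of $A$ in time and frequency, and let $m$ be the number of regimes. There are three findings.

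First, for fixed $m$ and Lipschitz time variation, there is no cost in the rate. The smoothness conditions used for the DK-HAC estimator already permit an error of order $T^{-1/3}$. If $A$ has two bounded derivatives in frequency, the order is $T^{-2/5}$.

Second, rougher time variation has a polynomial cost that no estimator can avoid. We find the exact rate for fixed $m$ whenever uniform consistency is possible. For $\alpha=\beta=\vartheta\in(1/2,1]$ it is
$$T^{-\vartheta/(2\vartheta+1)}+T^{-(2\vartheta-1)}.$$
Uniform consistency fails for $\vartheta\le1/2$. Thus the condition under which the SLS spectrum was introduced is exactly the threshold for LRV estimation.

Third, for $\alpha,\beta>1/2$, we find the exact cost of a growing number of breaks. Where this cost exceeds the stationary error, it remains even if the break dates and the entire evolutionary spectrum are known.

The losses arise because the spectrum $|A|^2/2\pi$ describes how each observation loads on the innovations, whereas $J_T$ depends on how each innovation accumulates across observations. For example, $V_t=\varepsilon_t+cT^{-1/2}\varepsilon_0$ has transfer function $1+cT^{-1/2}e^{-it\omega}$. This is nearly constant and has Hölder index $1/2$ in both $t/T$ and $\omega$, uniformly in $T$. Yet $J_T=1+c^2$. Our lower bounds hide accumulations of this kind at one or two time scales. The upper bounds show that nothing worse can happen.

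### Comparison to Existing Literature

Belotti et al. (2021) chose the two DK-HAC bandwidths jointly, which gives an error of order $T^{-1/3}$. They also remarked that the number of breaks may diverge. Theorem 4.1 determines how fast it may do so without affecting the minimax rate. Casini and Perron (2021) obtained worst-case mean-squared error (MSE) bounds under general nonstationarity and used them to compare DK-HAC kernels. Those are not lower bounds over all estimators.

Andrews (1991) allowed nonstationarity by bounding the autocovariance at each lag uniformly over dates. Dahlhaus and Polonik (2009) imposed a similar envelope on the moving-average coefficients. We assume no such envelope. We use only smoothness of the transfer function, as in the definitions of Dahlhaus (1996) and Casini (2021).

The stationary lower bound is classical [cf. Samarov (1977)]. Pötscher (2002) and Müller (2007) proved impossibility results over classes without quantitative smoothness restrictions, and Hounyo (2026) gave a local lower bound in a Gaussian block experiment. To our knowledge, the three slower phases and the rate in the number of breaks are new.

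Time variation in the mean is a different source of error [cf. Casini, Deng and Perron (2021) and Chan (2022)]. We do not study it, and our results have no bearing on power against such alternatives.

### Related Work

The estimator we use is the flat-top estimator of Politis and Romano (1995). A time-varying filter is a discrete pseudo-differential operator. The role of the index $1/2$ in the $L^2$ boundedness of such operators is well known, as is the use of dyadic decompositions and oscillating symbols [cf. Coifman and Meyer (1978) and Boulkhemair (1995)]. Lemmas A.1–A.2 are elementary estimates of that type. The lower bounds use the method of two fuzzy hypotheses [cf. Tsybakov (2009)], random-sign mixtures in the manner of Ingster, and the Rudin–Shapiro polynomials [cf. Rudin (1959)].

Section 2 describes the model and the estimator. Section 3 treats a fixed number of regimes and Section 4 a growing number. Section 5 gives implications for HAR tests, and Section 6 concludes. The proofs are in the Appendix.

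## 2 The Statistical Environment

For a $2\pi$-periodic function $g$, the norms $\|g\|_1$, $\|g\|_2$ and $\|g\|_\infty$ refer to the measure $d\omega/2\pi$ on $[-\pi,\pi]$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let
$$\|g\|_{(\beta)}\triangleq\sum_{j=0}^k\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{\beta-k}}.$$
For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The relations $\lesssim$ and $\asymp$ hold for all large $T$. Their constants may depend on $\alpha,\beta$ and on the constants $L,\kappa$ below. They depend on $m$ only when $m$ is declared fixed.

### 2.1 Segmented Locally Stationary Processes

We observe
$$V_t=\sum_{j\in\mathbb Z}a_t^0(j)\varepsilon_{t-j},\qquad t=1,\dots,T,$$
where the coefficients are real and may depend on $T$. The transfer function is $A_t^0(\omega)\triangleq\sum_ja_t^0(j)e^{-ij\omega}$. Fix $L\ge2$ and $\kappa\ge2$.

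**Assumption 2.1.** *The $\varepsilon_t$ are uncorrelated with mean zero and variance one, and $\mathrm{Var}(\sum_{s,t}Q_{st}\varepsilon_s\varepsilon_t)\le\kappa\|Q\|_F^2$ for every finitely supported real array $Q$.*

This holds for i.i.d. standard normal innovations. It also holds, for some $\kappa$, when the fourth-order cumulant spectrum is bounded, as in Definition 2.1 of Casini (2021). Indeed, let $\widehat Q$ be the Fourier transform of $Q$ and $q(\lambda)=\int|\widehat Q(\omega,\lambda-\omega)|d\omega$. The cumulant part of the variance is at most a constant times $\int q(\lambda)q(-\lambda)d\lambda$, which is $O(\|Q\|_F^2)$ by the Cauchy–Schwarz inequality.

**Definition 2.1.** Let $0<\alpha\le1$, $\beta>0$ and $1\le m\le T$. The class $\mathcal P_T(\alpha,\beta,m)$ consists of the processes satisfying Assumption 2.1 for which there are $2\pi$-periodic functions $A_1,\dots,A_T$, and a partition of $\{1,\dots,T\}$ into at most $m$ intervals (regimes), such that:

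(i) $\|A_t^0-A_t\|_\infty\le L/T$ for all $t$;

(ii) $\|A_t\|_{(\beta)}\le L$ for all $t$;

(iii) $\|A_t-A_s\|_\infty\le L(|t-s|/T)^\alpha$ whenever $s$ and $t$ are in the same regime.

Up to normalization, $A_t$ is the function $A(t/T,\cdot)$ of the SLS model, and the evolutionary spectrum is $f(t/T,\omega)=|A_t(\omega)|^2/2\pi$. Conversely, linear interpolation within regimes turns $\{A_t\}$ into a piecewise Hölder function $A(u,\omega)$. Assumption 2.1 of Casini (2021) corresponds to $\alpha=\beta=\vartheta>1/2$. His Assumption 3.1 implies membership in $\mathcal P_T(1,1,m)$ for some $L$ and $\kappa$.

We study the minimax root MSE,
$$\mathcal R_T(\alpha,\beta,m)\triangleq\inf_{\widetilde J}\ \sup_{\mathcal P_T(\alpha,\beta,m)}\big[\mathbb E(\widetilde J-J_T)^2\big]^{1/2},$$
where the infimum is over all measurable functions of the sample.

### 2.2 HAC Estimation

For an integer $\ell$, let
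$$\widehat J_T(\ell)\triangleq\frac1T\sum_{s,t=1}^TK\Big(\frac{t-s}{\ell}\Big)V_sV_t,\qquad K(x)\triangleq\min\{1,(2-|x|)_+\}.$$
This estimator uses neither smoothing over time nor the break dates. It can be negative, and replacing it by its positive part can only reduce its error.

## 3 Minimax Rates with a Fixed Number of Regimes

Define
$$r_0\triangleq\frac{\beta}{2\beta+1},\qquad r_1\triangleq\frac{\alpha(2\beta-1)}{\beta},\qquad r_2\triangleq\frac{\beta(2\alpha-1)}{\alpha},\qquad r_3\triangleq\frac{(2\beta-1)(\alpha+\beta)}{4\beta^2},$$
and
$$r\triangleq\min\big\{r_0,\ \max\{r_1,r_2,r_3\}\big\}.$$

**Theorem 3.1.** *Let $0<\alpha\le1$ and $\beta>0$, and let $m$ be fixed.*

*(i) If $\max\{\alpha,\beta\}>1/2$, then $\mathcal R_T(\alpha,\beta,m)\asymp T^{-r}$. The rate is attained by $\widehat J_T(\ell)$ with $\ell\asymp T^{1-2r}$.*

*(ii) If $\max\{\alpha,\beta\}\le1/2$, then $\liminf_T\mathcal R_T(\alpha,\beta,m)>0$, and no estimator is uniformly consistent in probability.*

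*(iii) The lower bounds hold among Gaussian processes with one regime and $1/2\le|A_t|\le2$. In case (ii), and in case (i) when $\alpha\ge\beta$ and $r<r_0$, they hold among those with $|A_t|\equiv1$.*

The exponent $r_0$ is the stationary one. Each of the others comes from a different least favorable process. For $r_2$, one random component is shared by the whole sample. For $r_1$, the sample is divided into cells, and one innovation in each cell is shared by its other observations. For $r_3$, such components are present at two scales, and it is the covariance between them that cannot be estimated.

When $|A_t|\equiv1$, the evolutionary spectrum is exactly that of white noise. In the cases listed in (iii), further smoothness assumptions on $f$ alone therefore cannot remove the loss.

Comparing the four exponents gives the following.

**Corollary 3.1.** *Let $m$ be fixed.*

*(i) If $\alpha=1$, then $r=r_0$ for every $\beta>0$.*

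*(ii) If $\alpha=\beta=\vartheta\in(1/2,1]$, then $r=\min\{\vartheta/(2\vartheta+1),2\vartheta-1\}$. Hence $r=r_0$ if and only if $\vartheta\ge(1+\sqrt{17})/8\approx0.640$.*

*(iii) If $\beta\ge1$, then $r=r_0$ if and only if $\alpha\ge\beta/(4\beta^2-1)$.*

Part (i) with $\beta=1$ gives the order $T^{-1/3}$ under Assumption 3.1 of Casini (2021), without requiring a second derivative of the spectrum in frequency. By part (iii), for $\beta=2$ the order $T^{-2/5}$ is attainable exactly when $\alpha\ge2/15$.

## 4 Minimax Rates with a Growing Number of Regimes

We now let $m$ depend on $T$, with no restriction on the lengths of the regimes.

**Theorem 4.1.** *Let $1/2<\alpha\le1$ and $\beta>1/2$.*

*(i) Uniformly in $1\le m\le T$,*
$$\mathcal R_T(\alpha,\beta,m)\asymp\psi_T\triangleq T^{-r}+m^{1/(4\beta)}T^{-1/2}.$$
*The rate is attained by $\widehat J_T(\ell)$ with $\ell\asymp T\psi_T^2$.*

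*(ii) If $m\ge T^{2\beta/(2\beta+1)}$, a lower bound of order $m^{1/(4\beta)}T^{-1/2}$ holds over a pair of Gaussian processes whose transfer functions do not vary within regimes. The two processes have the same regimes and the same evolutionary spectrum, which is constant in frequency.*

For $\alpha=1$, the stationary rate is thus attainable if and only if $m=O(T^{2\beta/(2\beta+1)})$. Beyond that point, the bandwidth in the theorem increases with the number of breaks.

When $m=T$, condition (iii) of Definition 2.1 is vacuous and the time variation is unrestricted. The rate is then $T^{-(2\beta-1)/(4\beta)}$, which is the stationary rate with $\beta$ replaced by $\beta-1/2$. In this sense, arbitrary time variation costs half a derivative in frequency. For $\beta=2$ the error is of order $T^{-3/8}$, still smaller than both $T^{-8/25}$ and $T^{-1/3}$.

## 5 Implications for HAR Inference

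Consider testing $\theta=0$ in $y_t=\theta+V_t$. Let $\mathcal G_T$ be the set of Gaussian members of $\mathcal P_T(\alpha,\beta,m)$ with $J_T\ge1/2$. Fix $z>0$ and put $\Psi(x)\triangleq\mathbb P(|\mathscr N(x,1)|>z)$. The infeasible test that rejects when $T\bar y^2>z^2J_T$ has power $\Psi(\theta\sqrt{T/J_T})$.

**Corollary 5.1.** *Let $m$ be fixed.*

*(i) Suppose $\max\{\alpha,\beta\}>1/2$. Replace $J_T$ by the estimator of Theorem 3.1 computed from $y_t-\bar y$. The rejection probability is then $\Psi(\theta\sqrt{T/J_T})+o(1)$, uniformly over $\mathcal G_T$ and $\theta\in\mathbb R$.*

*(ii) Suppose $\max\{\alpha,\beta\}\le1/2$. No sequence of tests has both asymptotic level $\Psi(0)$ uniformly over $\mathcal G_T$ and, for i.i.d. standard normal errors, asymptotic power at least $\Psi(x)$ at $\theta=x/\sqrt T$ for every $x$.*

As is usual in minimax theory, the least favorable transfer functions depend on $T$. At the boundary, the formula $\lim J_T=2\pi\int_0^1f(u,0)du$ can fail even for a single transfer function.

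**Example 5.1.** Let $B^{(k)}(u,\omega)$ equal $4^{-k}e^{-it\omega}$ at $u=t/16^k$, $t=0,\dots,16^k$, and be linear in $u$ between these points. Put $A=1+\sum_{k\ge1}B^{(k)}$ and $A_t^0=A(t/T,\cdot)$. The $k$th term is bounded by $4^{-k}$ and has Lipschitz constant at most $2\cdot4^k$ in each argument. Hence $A$ has Hölder index $1/2$ in both arguments, and $|A|\ge2/3$. Since $A(u,0)=4/3$, we have $2\pi\int_0^1f(u,0)du=16/9$.

All filter coefficients are nonnegative. For $T=16^k$, the sum $\sum_tV_t$ puts weight at least $1$ on each of $\varepsilon_1,\dots,\varepsilon_T$ and at least $\sqrt T$ on $\varepsilon_0$. Thus $J_T\ge2>16/9$ along this sequence.

## 6 Conclusions

For scalar mean-zero SLS processes, we have found the exact cost of nonstationarity for the rate of LRV estimation. There is none under Lipschitz time variation with finitely many breaks. There is a polynomial cost when the time variation is sufficiently rough or the breaks are sufficiently frequent. In every case for which we obtain a rate, smoothing over lags alone attains it. We have not addressed sharp constants, data-dependent bandwidths, or a growing number of breaks when $\min\{\alpha,\beta\}\le1/2$.

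## A Appendix: Mathematical Proofs

We use the following standard facts [cf. Zygmund (1959)]. The Fejér kernel $\Phi_n(\omega)=\sum_k(1-|k|/n)_+e^{ik\omega}$ is nonnegative, has $\|\Phi_n\|_1=1$, and is at least $4n/\pi^2$ on $|\omega|\le\pi/n$.

Let $\Pi_n$ multiply the $k$th Fourier coefficient by $K(k/n)$. This is convolution with $2\Phi_{2n}-\Phi_n$. Hence $\|\Pi_ng\|_\infty\le3\|g\|_\infty$, the degree of $\Pi_ng$ is less than $2n$, and $\Pi_n$ fixes trigonometric polynomials of degree at most $n$. The inequalities of Jackson and Bernstein give
$$\|g-\Pi_ng\|_\infty\lesssim n^{-\beta}\|g\|_{(\beta)},\qquad \|P\|_{(\beta)}\lesssim n^\beta\|P\|_\infty\ \text{ if }\deg P\le n.\tag{A.1}$$
By Leibniz's rule, $\|g_1g_2\|_{(\beta)}\lesssim\|g_1\|_{(\beta)}\|g_2\|_{(\beta)}$. In particular, $\|e^D\|_{(\beta)}\le2$ when $\|D\|_{(\beta)}$ is small enough.

To a family $B_t=\sum_jb_t(j)e^{-ij\omega}$, $1\le t\le T$, we associate the matrix $\mathbf B=(b_t(t-s))_{1\le t\le T,\,s\in\mathbb Z}$ and the function
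$$S[B](\omega)\triangleq T^{-1/2}\sum_{t=1}^Te^{it\omega}B_t(\omega).$$
By Parseval's identity, $\|\mathbf B'x\|=\|\sum_tx_te^{it\omega}B_t\|_2$. Thus $J_T=T^{-1}\|(\mathbf A^{0})'\mathbf 1\|^2=\|S[A^0]\|_2^2$.

Let $N$ be the least power of two with $N\ge T$. Write $A_t=\sum_MA_t^{(M)}$, where $M$ runs over $1,2,4,\dots,N$ and
$$A_t^{(1)}=\Pi_1A_t,\qquad A_t^{(M)}=(\Pi_M-\Pi_{M/2})A_t\ \ (1<M<N),\qquad A_t^{(N)}=A_t-\Pi_{N/2}A_t.$$
For $M<N$, the degree of $A_t^{(M)}$ is less than $2M$. For all $M$,
$$\|A_t^{(M)}\|_\infty\lesssim M^{-\beta},\qquad\|A_t^{(M)}-A_s^{(M)}\|_\infty\lesssim(|t-s|/T)^\alpha,\tag{A.2}$$
where the second bound requires $s$ and $t$ to be in the same regime. In Sections A.1–A.2, sums over $M$ and $h$ run over powers of two, with $M\le N$.

### A.1 Preliminary Lemmas

**Lemma A.1.** *Let $M,h$ be positive integers, and let $\{B_t\}_{t\in\mathbb Z}$ be bounded periodic functions, finitely many of them nonzero. Suppose that all have degree at most $2M$, or that they vanish outside a set of $2M$ consecutive indices $t$. Then*
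$$\int_{|\omega|\le\pi/h}\Big|\sum_te^{it\omega}B_t(\omega)\Big|^2\frac{d\omega}{2\pi}\lesssim\Big(1+\frac Mh\Big)\sum_t\|B_t\|_\infty^2.$$

*Proof.* The left side is at most
$$\frac{\pi^2}{4h}\sum_{s,t}\int_{-\pi}^{\pi}\Phi_h(\omega)e^{i(t-s)\omega}B_t(\omega)\overline{B_s(\omega)}\,\frac{d\omega}{2\pi}.$$
Each integral is at most $(\|B_t\|_\infty^2+\|B_s\|_\infty^2)/2$ in modulus. Under either hypothesis it vanishes when $|t-s|\ge4M+h$. $\square$

**Lemma A.2.** *Suppose that $\beta>1/2$, or that $\alpha>1/2$ and $m$ is fixed. Then $\|\mathbf A\|+\|\mathbf A^0\|\lesssim1$ on $\mathcal P_T(\alpha,\beta,m)$.*

*Proof.* Since $\|\mathbf A^0-\mathbf A\|_F\le LT^{-1/2}$, it suffices to bound $\|\mathbf A\|$. Lemma A.1 with $h=1$ and $B_t=x_tA_t^{(M)}$ gives $\|\mathbf A^{(M)}\|\lesssim M^{1/2-\beta}$. This is summable if $\beta>1/2$.

Suppose instead that $\alpha>1/2$. In a regime starting at $t_0$, put $\pi_h(t)=t_0+h\lfloor(t-t_0)/h\rfloor$. Then
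$$A_t=A_{t_0}+\sum_{h<N}\big(A_{\pi_h(t)}-A_{\pi_{2h}(t)}\big).$$
The term indexed by $h$ is bounded by $L(h/T)^\alpha$ and is constant in $t$ on each of at most $N/h$ intervals. On each interval, its rows are part of a convolution operator of norm at most $L(h/T)^\alpha$. Its matrix therefore has norm at most $L\sqrt{N/h}\,(h/T)^\alpha$. The sum over $h$ is bounded, and the term $A_{t_0}$ contributes at most $L$. Summing over the regimes completes the proof. $\square$

Let $H$ be the largest power of two with $H\le T/m$. For $h\le H$, define
$$\Lambda_n(h)\triangleq\sum_{M\ge n}\sqrt{1+M/h}\,\Big[\min\{M^{-\beta},(h/T)^\alpha\}+M^{-\beta}\sqrt{h/H}\Big].$$

**Lemma A.3.** *Assume the conditions of Lemma A.2. Let $4\le\ell\le T$, and let $n$ be the largest power of two with $4n\le\ell$. Then, on $\mathcal P_T(\alpha,\beta,m)$,*
$$\big[\mathbb E(\widehat J_T(\ell)-J_T)^2\big]^{1/2}\lesssim\sqrt{\ell/T}+\mathcal B_n,\qquad\mathcal B_n\triangleq\sum_{h\le H}\Lambda_1(h)\Lambda_n(h).$$

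*Proof.* We begin with the variance. Let $\mathbf K=(K((t-s)/\ell))_{s,t\le T}$. The estimator is the quadratic form in $\varepsilon$ with matrix $Q=T^{-1}(\mathbf A^{0})'\mathbf K\mathbf A^0$. By Lemma A.2, $\|Q\|_F\lesssim T^{-1}\|\mathbf K\|_F\lesssim\sqrt{\ell/T}$. Assumption 2.1 extends to this $Q$ by truncating the filters and applying Fatou's lemma. Hence the variance is $O(\ell/T)$.

For the bias, put $F_B(\lambda)\triangleq\|S[B(\cdot-\lambda)]\|_2^2$. Then
$$F_{A^0}(\lambda)=T^{-1}\sum_{s,t}e^{i(t-s)\lambda}\,\mathbb E(V_sV_t),$$
so $J_T=F_{A^0}(0)$ and $\mathbb E\widehat J_T(\ell)=(\Pi_\ell F_{A^0})(0)$. The polynomial $F_{\Pi_nA}$ has degree at most $4n$ and is fixed by $\Pi_\ell$. Thus the absolute bias is at most $4\|F_{A^0}-F_{\Pi_nA}\|_\infty$. Lemma A.2 and its proof give $\|F_{A^0}-F_A\|_\infty\lesssim T^{-1/2}$.

It remains to bound $|F_A(\lambda)-F_{\Pi_nA}(\lambda)|$. Translation in frequency preserves degrees and (A.2), which are all we use, so we may take $\lambda=0$. Partition $[-\pi,\pi]$ into the bands
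$$\Omega_h=\{\pi/(2h)<|\omega|\le\pi/h\}\ \ (h<H),\qquad\Omega_H=\{|\omega|\le\pi/H\}.$$
Write $\|\cdot\|_{\Omega_h}$ for the $L^2$ norm on a band. We claim that
$$\|S[A^{(M)}]\|_{\Omega_h}\lesssim\sqrt{1+M/h}\,\Big[\min\{M^{-\beta},(h/T)^\alpha\}+M^{-\beta}\sqrt{h/H}\Big].\tag{A.3}$$
For $h=H$, this follows directly from Lemma A.1. For $h<H$, set $A_t^{(M)}=0$ outside $[1,T]$. On $\Omega_h$ we have $|1-e^{ih\omega}|\ge\sqrt2$, and
$$(1-e^{ih\omega})S[A^{(M)}]=T^{-1/2}\sum_{t=1}^{T+h}e^{it\omega}\big(A_t^{(M)}-A_{t-h}^{(M)}\big).$$
For all but at most $(m+1)h$ of these $t$, the dates $t$ and $t-h$ are in the same regime. By (A.2),
$$T^{-1}\sum_t\|A_t^{(M)}-A_{t-h}^{(M)}\|_\infty^2\lesssim\min\{M^{-\beta},(h/T)^\alpha\}^2+M^{-2\beta}mh/T.$$
Since $m/T\le1/H$, Lemma A.1 yields (A.3). For $M=N$, its second hypothesis applies because $T+h\le2N$.

Finally, $A-\Pi_nA=\sum_{M>n}A^{(M)}$, and therefore
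$$|F_A(0)-F_{\Pi_nA}(0)|\le\sum_{h\le H}\big(\|S[A]\|_{\Omega_h}+\|S[\Pi_nA]\|_{\Omega_h}\big)\|S[A-\Pi_nA]\|_{\Omega_h}\lesssim\mathcal B_n.\qquad\square$$

The next lemma collects two standard testing bounds. We write TV for total variation distance.

**Lemma A.4.** *(i) Suppose two priors on the class give probability at least $7/8$ to $\{J_T\le x\}$ and to $\{J_T\ge x+\Delta\}$, respectively. Suppose also that the two mixture laws of the sample have $\mathrm{TV}\le1/4$. Then every estimator satisfies $\sup\mathbb P(|\widetilde J-J_T|\ge\Delta/2)\ge1/4$, and so $\mathcal R_T\ge\Delta/4$.*

*(ii) There is an absolute constant $c_0>0$ with the following property. Let the innovations be i.i.d. standard normal, let $\sigma_t\in[1/2,3/2]$, and let $\sum_t\|E_t\|_2^2\le c_0$. Then the samples with transfer functions $\sigma_t$ and $\sigma_t+E_t$ have $\mathrm{TV}\le1/4$.*

*Proof.* (i) The two error probabilities of the test $\mathbf 1\{\widetilde J\ge x+\Delta/2\}$ sum to at least $3/4$. Each is at most $1/8$ plus the stated supremum.

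(ii) The covariance matrices satisfy $\Sigma_0\ge I/4$ and $\|\Sigma_1-\Sigma_0\|_F\le3\sqrt{c_0}+c_0$. Let $\lambda_j$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. For small $c_0$, the Kullback–Leibler divergence is $\frac12\sum_j[\lambda_j-\log(1+\lambda_j)]\le\sum_j\lambda_j^2=O(c_0)$. Apply Pinsker's inequality. $\square$

A trigonometric polynomial with independent random signs as coefficients has a supremum norm that is too large for our purposes by a logarithmic factor. The following duality argument removes that factor.

**Lemma A.5.** *For odd $d$, there is a map $v:\{-1,1\}^d\to\mathbb R^d$ such that $v(-\xi)=-v(\xi)$ and*
$$\sup_\omega\Big|\sum_jv_j(\xi)e^{ij\omega}\Big|\le1,\qquad\mathbb E[\xi'v(\xi)]\ge\sqrt d/3,$$
*where $\xi$ is uniform in the expectation. In particular, $\|v\|\le1$ and $|\sum_jv_j|\le1$.*

*Proof.* Write $d=2p-1$, index the coordinates by $|j|<p$, and put $w_j=1-|j|/p$. Let $P(\omega)=\sum_jw_j\xi_je^{ij\omega}$ and $g=P/|P|$, which is defined almost everywhere. Its Fourier coefficients $\widehat g(j)$ are real because $g(-\omega)=\overline{g(\omega)}$.

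Set $v_j=w_j\widehat g(j)$. Then $v$ is odd in $\xi$, and $\sum_jv_je^{ij\omega}=\Phi_p*g$ is bounded by one. Parseval's identity gives $\xi'v=\|P\|_1$. For each $\omega$, we have $\mathbb E|P(\omega)|^2=\|w\|^2$ and $\mathbb E|P(\omega)|^4\le3\|w\|^4$. Hölder's inequality yields $\mathbb E|P(\omega)|\ge\|w\|/\sqrt3$. Finally, $\|w\|^2=(2p^2+1)/(3p)\ge d/3$. $\square$

**Lemma A.6.** *Let $\xi$ be uniform on $\{-1,1\}^d$ and let $W,\zeta\sim\mathscr N(0,I_d)$, all independent. Let $v$ be as in Lemma A.5 and $\iota=d^{-1/2}\mathbf 1$. Denote by $P_\rho$ the law of $(Z,W)$, where*
$$Z=\zeta+\eta\,(\xi\circ W)+\rho\,(v(\xi)'W)\,\iota$$
*and $\circ$ is the coordinatewise product. If $0\le\rho\le\eta\le1/2$, then $\chi^2(P_\rho,P_0)\le C\eta^2\rho^2$ for an absolute constant $C$.*

*Proof.* All expectations and $L^2$ norms are taken under $\rho=0$. Put $X=\iota'(Z-\eta\,\xi\circ W)$ and $Y=v(\xi)'W$. Given $\xi$, these are independent centered normals with variances $1$ and $\|v\|^2\le1$. The likelihood ratio for $(\xi,Z,W)$ is $\mathcal L=\exp(\rho XY-\rho^2Y^2/2)$. Integrating first over $X$ gives
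$$\mathbb E(\mathcal L-1-\rho XY)^2=\mathbb E\big(e^{\rho^2Y^2}-1-\rho^2Y^2\big)\le C\rho^4.$$
Since $dP_\rho/dP_0=\mathbb E(\mathcal L\mid Z,W)$, it suffices to show that $\|\mathbb E(XY\mid Z,W)\|_{L^2}\le C\eta$.

The variable $\eta\,\iota'(\xi\circ W)Y$ has $L^2$ norm at most $\sqrt3\,\eta$. With $\bar v\triangleq\mathbb E(v(\xi)\mid Z,W)$, it therefore remains to prove
$$\mathbb E\big[(\iota'Z)^2(\bar v'W)^2\big]\le C\eta^2.\tag{A.4}$$
Given $(Z,W)$, the signs $\xi_l$ are independent with means $\mu_l=\tanh(\eta Z_lW_l)$. Expand $v_j(\xi)=\sum_I\widehat v_j(I)\prod_{l\in I}\xi_l$ over subsets $I$ of the coordinates. The empty set does not appear because $v$ is odd. Hence
$$\bar v_j=\sum_{I\ne\emptyset}\widehat v_j(I)\mu^I,\qquad\mu^I\triangleq\prod_{l\in I}\mu_l.$$

The pairs $(Z_l,W_l)$ are independent, and their laws are invariant under a sign change of either coordinate. Changing both signs leaves $\mu_l$, and hence $\bar v$, unchanged. Averaging over these joint sign changes, and using the Cauchy–Schwarz inequality and the fourth moment of a Rademacher sum, bounds the left side of (A.4) by
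$$\frac3d\sum_{j,k}\mathbb E\big[Z_k^2W_j^2\bar v_j^2\big].$$
Changing the sign of $Z_l$ alone changes only the sign of $\mu_l$ in this expression. The cross terms in $\bar v_j^2$ thus have zero expectation, and the last display equals
$$\frac3d\sum_{j,k}\sum_{I\ne\emptyset}\widehat v_j(I)^2\,\mathbb E\big[Z_k^2W_j^2(\mu^I)^2\big].$$
For any $l\in I$, we have $(\mu^I)^2\le\eta^2Z_l^2W_l^2$. Each expectation is therefore at most $C\eta^2$ by Hölder's inequality. Since $\sum_{j,I}\widehat v_j(I)^2=\mathbb E\|v\|^2\le1$, (A.4) follows. $\square$

### A.2 Proofs of the Upper Bounds in Theorems 3.1 and 4.1

We record two facts about the exponents:
$$1-2r_3=\frac{1-r_1}{2\beta};\qquad\text{for }\beta>\tfrac12,\quad r_3\le r_1\iff\alpha\ge\frac{\beta}{4\beta-1}.\tag{A.5}$$
We also use the following bound. If $\gamma>1/2$, $x>0$, and $y$ runs over a geometric progression with ratio two, then splitting the sum at $y=x^{-1/\gamma}$ gives
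$$\sum_y\sqrt y\,\min\{y^{-\gamma},x\}\lesssim x^{1-1/(2\gamma)}.\tag{A.6}$$

For fixed $m$, we have $\psi_T\asymp T^{-r}$. In both theorems, then, $n\asymp\ell\asymp T\psi_T^2$. By Lemma A.3, it suffices to show that $\mathcal B_n\lesssim\psi_T$. Since $n\gtrsim T^{1-2r_0}=T^{1/(2\beta+1)}$, we always have $n^{-\beta}\lesssim T^{-r}$. Define
$$U_n(h)\triangleq\sum_{M\ge n}\sqrt{M/h}\,\min\{M^{-\beta},(h/T)^\alpha\},\qquad\tau_n\triangleq\sum_{M\ge n}\sqrt{M/H}\,M^{-\beta}.$$
The inequality $\sqrt{1+M/h}\le1+\sqrt{M/h}$ gives
$$\Lambda_n(h)\lesssim n^{-\beta}+\tau_n+U_n(h).\tag{A.7}$$

**Case 1: $\alpha>1/2$.** Here $r_2>0$ and $\min\{M^{-\beta},(h/T)^\alpha\}\le M^{-r_2/2}\sqrt{h/T}$. Hence
$$\Lambda_1(h)\lesssim\sqrt{h/H}+\tau_1+U_1(h).\tag{A.8}$$
Let $\bar U=\sum_{h\le H}U_1(h)$. Summing first over $h$, by (A.6) with $y=T/h$, gives
$$\bar U\lesssim\sum_M\sqrt{M/T}\,M^{-r_2/2}\lesssim T^{-\min\{r_2,1/2\}/2}.$$
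If $\beta>1/2$, summing first over $M$ also gives
$$\bar U\lesssim\sum_{h\le H}h^{-1/2}(h/T)^{r_1/2}\lesssim T^{-\min\{r_1,1/2\}/2}.$$
If $\beta>1/2$, then $\beta/(4\beta-1)<1/2<\alpha$, so $r_3\le r_1$ by (A.5). If $\beta\le1/2$, then $r_1,r_3\le0$. In either case, $\bar U^2\lesssim T^{-r}$. Put
$$D_n\triangleq\sum_{h\le H}\sqrt{h/H}\,U_n(h)=\sum_{M\ge n}\sqrt{M/H}\sum_{h\le H}\min\{M^{-\beta},(h/T)^\alpha\}.$$

*(a) Suppose $\beta>1/2$ and $m$ is arbitrary.* Then $\tau_1\lesssim H^{-1/2}$, so $\tau_1$ can be dropped from (A.8). It follows that $\sum_h\Lambda_1(h)\lesssim1$ and
$$\mathcal B_n\lesssim n^{-\beta}+\tau_n+D_n+\bar U^2.$$
Since $n\gtrsim m^{1/(2\beta)}$ and $H\asymp T/m$,
$$\tau_n\lesssim n^{1/2-\beta}H^{-1/2}\lesssim\sqrt{n/T}\lesssim\psi_T.$$
Choose $\delta\in(0,1)$ with $\beta(1-\delta)>1/2$. The minimum in $D_n$ is at most $M^{-\beta(1-\delta)}(h/T)^{\delta/2}$. Summing the two geometric series yields
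$$D_n\lesssim\big(n^{1/2-\beta}H^{-1/2}\big)^{1-\delta}(n/T)^{\delta/2}\lesssim\psi_T.$$
No constant here depends on $m$. This proves the upper bound in Theorem 4.1, and in Theorem 3.1 for these indices.

*(b) Suppose $\beta\le1/2$ and $m$ is fixed.* Then $H\asymp T$ and $\tau_n\le\tau_1\lesssim T^{-\beta}\log T$. There are $O(\log T)$ values of $h$, so $D_n\lesssim T^{-\beta}\log^2T$ and $\sum_h\Lambda_1(h)\lesssim1$. Since $r<\beta$,
$$\mathcal B_n\lesssim n^{-\beta}+\tau_n+D_n+\tau_1\bar U+\bar U^2\lesssim T^{-r}.$$

**Case 2: $\alpha\le1/2<\beta$ and $m$ is fixed.** Now $0<r_1<1$, $r_2\le0$ and $H\asymp T$. From $\sqrt{1+M/h}\le\sqrt{2M}$ and (A.6),
$$\Lambda_1(h)\lesssim(h/T)^{r_1/2}+\sqrt{h/T}\lesssim(h/T)^{r_1/2}.$$
Also $\tau_n\lesssim n^{-\beta}$. By (A.6) and (A.7),
$$\Lambda_n(h)\lesssim n^{-\beta}+h^{-1/2}\min\{n^{1/2-\beta},(h/T)^{r_1/2}\}.$$
Since $r_1/2<1/2$ and $r_0<1/2$, summation over $h$ gives
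$$\mathcal B_n\lesssim n^{-\beta}+\min\big\{T^{-r_1/2}n^{1/2-\beta},\ T^{-\min\{r_0,r_1\}}\big\}.$$
If $r\le r_1$, the second entry of the minimum is at most $T^{-r}$. Otherwise $r\le r_3$, and (A.5) gives $n^\beta\gtrsim T^{(1-r_1)/2}$. The first entry is then $O(\sqrt{n/T})=O(T^{-r})$. $\square$

### A.3 Proofs of the Lower Bounds in Theorem 3.1

From now on, the innovations are i.i.d. standard normal and $A_t^0=A_t$. The constant $c>0$ is sufficiently small and depends only on $(\alpha,\beta)$. The constructions in this section have one regime and satisfy $1/2\le|A_t|\le2$.

**Step 1: the stationary bound.** Let $M=\lceil T^{1/(2\beta+1)}\rceil$ and $b=cM^{-\beta}$. Compare white noise with
$$A_t(\omega)=1+\frac bM\sum_{j=1}^Me^{-ij\omega}.$$
This process is in the class by (A.1), and $\sum_t\|A_t-1\|_2^2=Tb^2/M\le c^2$. The column sums of $\mathbf A$ equal $1+b$ for $1\le s\le T-M$, and are at least one for the remaining $s\in[1,T]$. Hence $J_T\ge1+b$ once $M\le T/2$. Lemma A.4 gives $\mathcal R_T\gtrsim T^{-r_0}$.

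**Step 2: a component shared by the whole sample.** We treat two cases together.

- If $\max\{\alpha,\beta\}\le1/2$, take $h=1$ and $b=cT^{-1/2}$.
- If $1/2<\alpha<1$ and $\beta\le\alpha$, take $h=\lceil T^{1-\beta/\alpha}\rceil$ and $b=cT^{-\beta}$.

In both cases, $b\le c\min\{T^{-\beta},(h/T)^\alpha\}$. Put $\rho=b\sqrt{T/h}\le c$. In the first case $\rho=c$. In the second, $\rho^2\asymp T^{-r_2}$ and $r_2<\beta$. Thus $b=o(\rho^2)$ in both. Define
$$B_t(\omega)=\frac bh\sum_{j=t}^{t+h-1}e^{-ij\omega},\qquad D_t=B_t-\overline{B_t},\qquad A_t=e^{D_t}.$$
Since $D_t$ is purely imaginary and has real Fourier coefficients, $|A_t|\equiv1$ and the filter is real.

The polynomial $D_t$ has degree at most $2T$ and is bounded by $2b$. Hence $\|A_t\|_{(\beta)}\le2$ by (A.1). Moreover,
$$\|A_t-A_s\|_\infty\le\|D_t-D_s\|_\infty\le4b\min\{1,|t-s|/h\}\le4c(|t-s|/T)^\alpha,$$
so the process is in the class. Also
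$$\sum_t\|A_t-1\|_2^2\le\sum_t\|D_t\|_2^2=2\rho^2\le2c^2.$$
Lemma A.4(ii) therefore applies to the comparison with white noise.

Write $A_t=1+B_t-\overline{B_t}+R_t$, where $|R_t|\le|D_t|^2/2$. The matrix of $1+B$ has column sums $1$ for $1\le s\le T$ and $bT/h$ for $-h<s\le0$. Hence $\|S[1+B]\|_2^2=1+\rho^2$.

Row $t$ of the matrix of $\overline B$ has entries $b/h$ in columns $2t,\dots,2t+h-1$. Its column sums lie in $[0,b]$ and vanish outside $[1,3T]$, so $\|S[\overline B]\|_2\le\sqrt3\,b$. Finally,
$$\|S[R]\|_2\le\tfrac12\sqrt T\max_t\|D_t\|_\infty\|D_t\|_2\le\sqrt2\,b\rho.$$
Thus $J_T=1+\rho^2+O(b)\ge1+\rho^2/2$ for large $T$. By Lemma A.4(i), the first case proves part (ii) of the theorem. The second case gives $\mathcal R_T\gtrsim T^{-r_2}$.

**Step 3: components at two scales.** Suppose that $\beta>1/2$, $\alpha<\beta$ and $r_*\triangleq\max\{r_1,r_3\}<1/2$. We show that $\mathcal R_T\gtrsim T^{-r_*}$.

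*Parameters.* Let $k=\lceil T^{\alpha/\beta}\rceil$, and let $d$ be the least odd integer with $d\ge(Tk^{1-4\beta})^{1/(2\beta)}$. Put
$$\eta=ck^{1/2-\beta},\qquad\rho=c(kd)^{1/2-\beta},\qquad G=\Big\lfloor\frac{T}{d(k+1)}\Big\rfloor.$$
Then $\rho\le\eta\le c$ and
$$G\eta^2\rho^2\le c^4Tk^{1-4\beta}d^{-2\beta}\le c^4.\tag{A.9}$$
If $\alpha\ge\beta/(4\beta-1)$, then $d=1$, $G\asymp T^{1-\alpha/\beta}$ and $\eta\rho\asymp T^{-r_1}$. Otherwise, $(kd)^{2\beta}\asymp T^{1-r_1}$. By (A.5), this gives $kd\asymp T^{1-2r_3}$, $G\asymp T^{2r_3}$ and $\eta\rho\asymp T^{-r_3}$. In both cases, using (A.5) again and $\rho\ge\eta\rho$,
$$\eta\rho\asymp T^{-r_*},\qquad G\to\infty,\qquad\rho\sqrt T\to\infty.\tag{A.10}$$

*The priors.* Form $G$ consecutive blocks, each consisting of $d$ cells of $k+1$ dates. For each block, independently draw a uniform $\xi\in\{-1,1\}^d$. Within a block, let $s_j$ be the first date of cell $j$, and put $W_j=\varepsilon_{s_j}$. At the other $k$ dates of cell $j$, set
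$$V_t=\varepsilon_t+\frac{\eta}{\sqrt k}\,\xi_jW_j+\frac{\varrho}{\sqrt{kd}}\,v(\xi)'W.$$
At all remaining dates, set $V_t=\varepsilon_t$. The first prior uses $\varrho=0$ and the second uses $\varrho=\rho$.

Each nonzero $A_t-1$ is a sum of two trigonometric polynomials. The first has degree at most $k$ and modulus $ck^{-\beta}$. The second has degree at most $2kd$. Since the $s_j$ are equally spaced, Lemma A.5 bounds its modulus by $c(kd)^{-\beta}$. Thus (A.1) gives $\|A_t\|_{(\beta)}\le2$. Also $\|A_t-1\|_\infty\le2cT^{-\alpha}$, which implies condition (iii) of Definition 2.1. Both priors are therefore supported on the class.

*Distance between the mixtures.* Let $Z_j$ be $k^{-1/2}$ times the sum of the last $k$ observations in cell $j$. In each block, $(Z,W)$ has the law $P_\varrho$ of Lemma A.6. The deviations of those $k$ observations from their average are independent of all the pairs $(Z,W)$, as are the observations outside the blocks. Their joint law is the same under both priors. By (A.9), the $\chi^2$ divergence between the two mixtures is at most
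$$(1+C\eta^2\rho^2)^G-1\le e^{Cc^4}-1.$$
Hence $\mathrm{TV}\le1/4$ for small $c$.

*Separation of the targets.* The column sum of $\mathbf A$ at $s_j$ is $1+\sqrt k\,\eta\xi_j+\sqrt{kd}\,\varrho v_j$. The other column sums are one on $[1,T]$ and zero elsewhere. With $x_0=1+Gkd\eta^2/T$,
$$J_T=x_0+\frac1T\sum_{\text{blocks}}\Big[2\sqrt k\,\eta\sum_j\xi_j+2\sqrt{kd}\,\varrho\sum_jv_j+2k\sqrt d\,\eta\varrho\,\xi'v+kd\,\varrho^2\|v\|^2\Big].$$
For large $T$, we have $T/4\le Gkd\le T$. The four terms contribute to $J_T$ as follows.

- The first two have mean zero and total standard deviation at most $4\eta/\sqrt T$.
- The third has mean at least $\eta\varrho/6$ by Lemma A.5. Its standard deviation is at most $2\eta\varrho/\sqrt G$, because $|\xi'v|\le\sqrt d$.
- The fourth is nonnegative.

The last two terms vanish when $\varrho=0$, and both standard deviations are $o(\eta\rho)$ by (A.10). With probability tending to one, $J_T\le x_0+\eta\rho/24$ under the first prior and $J_T\ge x_0+\eta\rho/8$ under the second. Lemma A.4(i) gives $\mathcal R_T\gtrsim T^{-r_*}$.

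**Step 4: conclusion.** Suppose $\max\{\alpha,\beta\}>1/2$. If $r=r_0$, use Step 1. Otherwise $r=\max\{r_1,r_2,r_3\}<r_0<1/2$, and there are two possibilities.

If $\alpha\ge\beta$, then $\alpha>1/2$. Also $\alpha<1$, since $\alpha=1$ would give $r_2=\beta>r_0$. Step 2 yields $\mathcal R_T\gtrsim T^{-r_2}\ge T^{-r}$.

If $\alpha<\beta$, then $\beta>1/2$ and $r_*\le r$. Step 3 yields $\mathcal R_T\gtrsim T^{-r}$.

Part (iii) follows from the properties of the processes used. $\square$

### A.4 Proof of the Lower Bound in Theorem 4.1

The class contains $\mathcal P_T(\alpha,\beta,1)$, so $\mathcal R_T\gtrsim T^{-r}$ uniformly in $m$. If $m<T^{2\beta/(2\beta+1)}$, the second term of $\psi_T$ is at most $T^{-r_0}$ and there is nothing more to prove. Assume from now on that $m\ge T^{2\beta/(2\beta+1)}$.

Let $h=\lceil T/m\rceil$, so that $h\le2T/m\le2m^{1/(2\beta)}$. Take the regimes to be consecutive intervals of length $h$, the last possibly shorter. There are at most $m$ of them. Let $d$ be the least element of $\{1,2,4,\dots\}$ with $hd\ge m^{1/(2\beta)}$, and put
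$$M=hd\in\big[m^{1/(2\beta)},2m^{1/(2\beta)}\big],\qquad\rho=c\sqrt{M/T}.$$
Since $\beta>1/2$, we have $M=o(T)$ uniformly in $m$. The Rudin–Shapiro theorem provides signs $\xi_1,\dots,\xi_d$ with $\sup_\omega|\sum_j\xi_je^{ij\omega}|\le\sqrt{2d}$.

*The two processes.* Form $\lfloor T/(8M)\rfloor$ consecutive blocks of length $8M$. We describe the first block; the others are its translates. Divide its first $2M$ dates into $d$ cells of length $2h$, and put $\sigma_t=1+\xi_j/2$ on cell $j$. Put $\sigma_t=1$ at all other sample dates, and $\sigma_t=0$ outside $[1,T]$. The first process is $V_t=\sigma_t\varepsilon_t$.

For $2M<t\le4M$, let $p_t\in\{0,\dots,h-1\}$ be the remainder of $t-1$ on division by $h$, and define
$$B_t(\omega)=\frac\rho M\sum_{j=1}^d\xi_j\sum_{l=1}^h\exp\big\{-i\omega\,[\,t-p_t-2h(j-1)-l\,]\big\}.$$
The second process has $A_t=\exp(B_t-\overline{B_t})$ at these dates and $A_t=\sigma_t$ elsewhere. Since $t-p_t$ is constant within regimes, so is $A_t$. Both processes have evolutionary spectrum $\sigma_t^2/2\pi$.

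The lags in $B_t$ are distinct and lie in $[1,4M]$. Its coefficients have absolute sum $\rho$ and sum of squares $\rho^2/M$. Also
$$\|B_t\|_\infty\le\rho\sqrt{2/d}=c\sqrt{2h/T}\le2cm^{-1/2}\le2^{1+\beta}cM^{-\beta}.$$
By (A.1), both processes are in the class. With $E_t=A_t-\sigma_t$, we have $\sum_t\|E_t\|_2^2\le2T\rho^2/M=2c^2$. Lemma A.4(ii) gives $\mathrm{TV}\le1/4$.

*Separation of the targets.* The difference between the two LRVs is
$$T^{-1}\big(\|\sigma+\mathbf E'\mathbf 1\|^2-\|\sigma\|^2\big)\ge\frac2T\sum_t(\mathbf E\sigma)_t.$$
Fix $t\in(2M,4M]$. The filter $B_t$ puts weight $\rho\xi_j/M$ on the $h$ dates $s=2h(j-1)+p_t+l$, all of which lie in cell $j$. The filter $\overline{B_t}$ puts the same weights on the dates $2t-s\in(2M,8M)$, where $\sigma$ equals one. Thus $B_t-\overline{B_t}$ contributes
$$\frac\rho d\sum_j\xi_j\Big(1+\frac{\xi_j}2\Big)-\frac\rho d\sum_j\xi_j=\frac\rho2$$
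to $(\mathbf E\sigma)_t$.

The higher-order terms of the exponential have coefficients with absolute sum at most $e^{2\rho}-1-2\rho\le4\rho^2$. They contribute at most $6\rho^2$ in modulus. For small $c$, it follows that $(\mathbf E\sigma)_t\ge\rho/4$.

There are $2M\lfloor T/(8M)\rfloor\ge T/8$ such dates, and $E_t=0$ at all others. The LRVs therefore differ by at least $\rho/16\gtrsim m^{1/(4\beta)}T^{-1/2}$. Lemma A.4(i) completes the proof of both parts. $\square$

### A.5 Proof of Corollary 5.1

(i) Demeaning removes $\theta$ and changes $\widehat J_T(\ell)$ by
$$T^{-1}\big(-2\bar V\,\mathbf 1'\mathbf KV+\bar V^2\,\mathbf 1'\mathbf K\mathbf 1\big).$$
We have $\|\mathbf K\|\le3\ell$. Lemma A.2 gives $\mathbb E\bar V^2\lesssim1/T$ and $\mathbb E(\mathbf 1'\mathbf KV)^2\lesssim T\ell^2$. The change therefore has expected modulus $O(\ell/T)=o(1)$. By Theorem 3.1 and $J_T\ge1/2$, the ratio of the estimator to $J_T$ tends to one in probability, uniformly. The variable $\bar y\sqrt{T/J_T}$ is normal with unit variance, so its density is bounded uniformly in $\theta$. The claim follows.

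(ii) For small $c$, the process $V_t=\varepsilon_t+cT^{-1/2}\varepsilon_0$ belongs to $\mathcal G_T$. Indeed, (A.1) gives condition (ii) of Definition 2.1, and $T^{-1/2}\le T^{-\alpha}$ gives condition (iii). Under $\theta=0$, the sample has the same law as Gaussian white noise with mean $x/\sqrt T$, where $x\sim\mathscr N(0,c^2)$ is independent of the noise. By Fatou's lemma, a test with the stated power rejects this null process with probability whose lower limit is at least $\mathbb E\Psi(x)>\Psi(0)$. This contradicts the level requirement. $\square$
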